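# Learning Features While Clustering: The Separation Threshold for Sparse Mixtures with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-weighted versions of $k$-means revise their choice of features as the clustering sharpens. The best guarantees for sparse mixtures with many clusters instead select features once, and they assume that the signal is spread evenly. This paper removes that assumption. We give a polynomial-time algorithm that alternates feature screening with clustering and recovers all $k$ clusters of an isotropic Gaussian mixture, for every sufficiently separated arrangement of sparse centroids. A low-degree lower bound matches its separation requirement up to logarithms throughout the high-dimensional regime. The threshold can be polynomially larger than the one known for evenly spread signals, and it has a new intermediate regime. We also prove, with no computational assumption, that screening methods need the alternation: $T$ rounds cost a factor $k^{1/(2^{T+1}-2)}$ in squared separation. About $\log_2\log_2 k$ rounds are therefore necessary and sufficient.

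## 1 Introduction

When most measured features are irrelevant, Euclidean distances say little about cluster membership, and $k$-means suffers accordingly. A common remedy is to weight the features and to update the weights together with the partition (Friedman and Meulman, 2004; Witten and Tibshirani, 2010). Chakraborty et al. (2020) combined entropy-regularized weights with the annealing scheme of Xu and Lange (2019), so that features are re-evaluated while a coarse clustering is gradually refined. Their entropy weighted power $k$-means (EWP) succeeds in simulations with hundreds of clusters, where sparse $k$-means fails. Their consistency theorem, however, concerns the global minimizer in fixed dimension. Two questions remain. How far apart must many clusters be for an efficient method to find all of them among irrelevant features? And is it really necessary to interleave feature learning with clustering?

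Consider $n$ points in $\mathbb R^p$ from $k$ unit-variance Gaussian clusters of size about $m=n/k$. The centroids are at least $\Delta$ apart and differ in only $s$ features. Ignore logarithms for now. For two clusters, efficient methods need $\Delta^2\gtrsim 1+(s\wedge\sqrt p)/\sqrt n$, according to the algorithms and hardness evidence of Azizyan et al. (2013), Jin et al. (2017) and Löffler et al. (2022). For general $k$, the closest work is that of Even et al. (2025), who prove a low-degree barrier at
$$
\Delta^2\approx 1+\min\Big\{\sqrt{\tfrac{s(k\wedge m)}{m}}+\tfrac{s}{\sqrt n},\ \sqrt{\tfrac{p(k\wedge m)}{m}}\Big\}. \tag{1}
$$
They attain it in most regimes by selecting features once and then clustering, provided the signal is well spread over the relevant features. Ma et al. (2026) analyze an iterative scheme in which strong features help to uncover weak ones.

With many clusters, the spreading assumption is restrictive. A feature that distinguishes two subtypes within a large taxonomy is nearly invisible in the pooled data. We show that for arbitrary centroids, exact recovery is governed by $\Psi=\Psi_0+\Psi_1$, where
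$$
\Psi_0=\sqrt{\frac{s(k\wedge m)}{m}},\qquad 
\Psi_1=\frac1{\sqrt m}\min\Big\{s,\ s^{1/2}p^{1/4},\ \sqrt{p(k\wedge m)}\Big\}. \tag{2}
$$
The term $\Psi_0$ is the cost of clustering when the relevant features are known, and $\Psi_1$ is the cost of not knowing them. For $s\le\sqrt p$ the latter is $s/\sqrt m$, the same as for two clusters of size $m$ with no others present. The middle term applies when $\sqrt p\le s\le(k\wedge m)\sqrt p$, and has no counterpart in (1). Our results are as follows.

- A polynomial-time algorithm, which needs neither $s$ nor $\Delta$, recovers every cluster once $\Delta^2$ exceeds $\Psi+\sqrt{k\wedge s}$ by logarithmic factors (Theorem 4).
- Low-degree polynomials fail below $\Psi$ (Theorem 5). The two bounds match whenever $\sqrt{k\wedge s}\lesssim\Psi$. This includes the whole high-dimensional regime $n\le k(s\vee k)$, and also the range $n\le s^2\le p$.
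- With $T$ rounds of screening, the cost $s/\sqrt m$ is multiplied by $k^{1/(2^{T+1}-2)}$ (Theorem 3). For $k\le m$, no $T$-round screening procedure improves on this factor, even with unlimited computation (Theorem 6).
- For approximate recovery, the smaller cost $s/\sqrt n$ in (1) suffices without any spreading assumption (Theorem 3). The exact and approximate thresholds can thus differ by a power of $k$.

Section 2 sets up the model and the algorithm. Section 3 proves the recovery guarantees, Section 4 proves the lower bounds, and Section 5 discusses what remains open. We first record the outside results that we use. Throughout, $L=\log(np)$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

**Gaussian tail bounds.** Let $Q$ be chi-squared with $d$ degrees of freedom and noncentrality $\gamma$. By Birgé (2001, Lemma 8.1), $|Q-d-\gamma|\le2\sqrt{(d+2\gamma)x}+2x$ with probability at least $1-2e^{-x}$. Taking $x=9L$ gives
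$$
|Q-d-\gamma|\le\gamma/2+\tau(d),\qquad \tau(d):=6\sqrt{dL}+54L, \tag{3}
$$
except with probability $2(np)^{-9}$. If $H$ is an $a\times b$ standard Gaussian matrix, the singular value bounds of Davidson and Szarek (2001, Theorem II.13) give, with the same exceptional probability,
$$
\|H\|^2\lesssim a+b+L,\qquad \|H^\top H-aI\|\lesssim\sqrt{a(b+L)}+b+L. \tag{4}
$$

**Low-degree polynomials.** The failure of all polynomials of logarithmic degree is a standard form of evidence that a statistical problem is computationally hard. Suppose $X=A+G$, where $G$ is a standard Gaussian matrix independent of $(A,x)$, and $x$ is a scalar. Assume that $A$ and $x$ have finite moments. For a multiset $\alpha$ of matrix positions, let $\kappa_\alpha$ be the joint cumulant of $x$ and the entries of $A$ listed in $\alpha$. By Schramm and Wein (2022, Theorem 2.2), every polynomial $f$ of degree at most $D$ satisfies
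$$
\mathbb E(f(X)-x)^2\ \ge\ \operatorname{Var}(x)-\sum_{1\le|\alpha|\le D}\kappa_\alpha^2. \tag{5}
$$

## 2 Coarse-to-Fine Screening

**A Motivating Example.** Take $m=k$, $s=k^2$ and $p=k^5$. Up to logarithms, the required squared separations are as follows. The first row is the dense rate in (1). The others follow from the theorems below.

| Goal and method | $\Delta^2$ |
|---|---|
| Exact recovery, ignoring sparsity | $k^{5/2}$ |
| Exact recovery, one round of screening | $k^{2}$ |
| Exact recovery, two rounds | $k^{5/3}$ |
| Exact recovery, $\log_2\log_2k$ rounds; also the low-degree limit | $k^{3/2}$ |
| Approximate recovery (sufficient) | $k$ |

### 2.1 Problem Formulation

The rows of $X\in\mathbb R^{n\times p}$ are independent, with $x_i\sim\mathcal N(\theta_{z_i},I_p)$ and $z_i\in[k]$. We take $k\ge2$ and $1\le s\le p$, and we assume that $m=n/k$ is an integer with $m\ge L\ge2$. Let $\mathcal P(\Delta)$ be the set of parameters $(\theta_1,\dots,\theta_k,z)$ such that

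1. every cluster has between $m/2$ and $2m$ points;
2. the centroids all agree outside a set $R$ of at most $s$ *relevant* features;
3. $\|\theta_a-\theta_b\|\ge\Delta$ whenever $a\ne b$.

The goal is to recover the partition defined by $z$.

**Intuition.** Suppose a point is known to lie in a group made of $u$ clusters. A variance test inside the group detects any feature whose between-cluster sum of squares exceeds about $\sqrt{um}$. The missed features therefore hide a total sum of squares of at most about $s\sqrt{um}$. A cluster that stands apart only through missed features uses about $m\Delta^2$ of this total. Once we compare points on the detected features, only about $\varepsilon\sqrt u$ clusters can still be confused with ours, where $\varepsilon\approx s/(\sqrt m\,\Delta^2)$. The smaller group then supports a more sensitive test. Each round takes the square root of the number of unresolved clusters.

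### 2.2 The Algorithm

We combine variance screening (Johnstone and Lu, 2009) with spectral projection (Vempala and Wang, 2004). The idea of judging features within the neighborhood of a point appears in Friedman and Meulman (2004).

To keep the steps independent, we use the standard device of Gaussian splitting. Given the number of rounds $T\le n$, put $B=3T+2$. Draw independent standard Gaussian matrices $Z^{(1)},\dots,Z^{(B)}$ with average $\bar Z$, and set
$$
Y^{(b)}=X/\sqrt B+Z^{(b)}-\bar Z .
$$
Corresponding entries of $Y^{(b)}$ and $Y^{(b')}$ have covariance $\mathbf 1\{b=b'\}$. These *copies* are therefore independent, with standard Gaussian noise. Their $i$th row has mean $\mu_i=\theta_{z_i}/\sqrt B$, and their separation is at least $\delta=\Delta/\sqrt B$.

The subroutine $\mathrm{Compare}(N,S,r)$ takes a set of points $N$, a set of features $S$ and an integer $r\ge1$. It uses two fresh copies $Y$ and $Y'$. If $r\ge m\wedge|S|$, let $P$ be the identity on $\mathbb R^S$. Otherwise, let $P$ project onto the top $r$ right singular vectors of the submatrix $Y_{N,S}$. The subroutine returns the scores $W(i,i)=0$ and
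$$
W(i,j)=\frac{\tfrac12\|P(y'_i-y'_j)_S\|^2-\operatorname{rank}P}{\tau(\operatorname{rank}P)},\qquad i\ne j .
$$

> **Algorithm 1: Coarse-to-Fine Screening**
>
> **Data:** $X$, $k$, $T$.
>
> Draw $\lceil4k\log n\rceil$ *seeds* independently and uniformly from $[n]$. For each seed $i$, set $\bar W(i,\cdot)=0$. At all times, write $N_i(c)=\{j:\bar W(i,j)\le c\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. Take a fresh copy $Y$. Put feature $l$ in $S_t$ if, for some seed $i$, the set $N=N_i(25)$ satisfies
> $$\sum_{j\in N}(y_{jl}-\bar y_{N,l})^2>|N|-1+\tau(|N|),$$
> where $\bar y_{N,l}$ is the average of $y_{jl}$ over $N$.
> 2. Run $\mathrm{Compare}([n],S_t,k)$ and replace $\bar W$ by $\max(\bar W,W)$.
>
> **Final step:** For each seed $i$, let $r_i=1\vee(k\wedge\lfloor2|N_i(25)|/m\rfloor)$. Run $\mathrm{Compare}(N_i(7),[p],r_i)$ and update $\bar W(i,\cdot)$ in the same way. All seeds share the last two copies.
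>
> **Result:** the distinct sets among the $N_i(1)$.

A round costs $O(nkp\log n)$ operations plus one truncated singular value decomposition. The final step needs one such decomposition per seed. The three levels $1,7,25$ let us handle clusters that lie only partly inside a neighborhood.

## 3 Theoretical Properties

We first determine what the subroutine can resolve, and then show that neighborhoods contract. The main recovery theorem follows from these two facts.

**Theorem 1.** *Fix $N$, $S$ and $r$ such that $N$ meets at most $r$ clusters. Let $d=|S|$ and*
$$
\omega^2=C_1\Big(L+\sqrt{L(r\wedge d)}+\sqrt{Ld(r\wedge m)/m}\Big),
$$
*where $C_1$ is a large absolute constant. With probability at least $1-C(np)^{-7}$, the following hold for all $i,j,j'\in[n]$.*

*(a) If $z_i=z_j$, then $W(i,j)\le1$. If $z_j=z_{j'}$, then $W(i,j')\le3W(i,j)+4$.*

*(b) If the clusters of $i$ and $j$ are contained in $N$ and $W(i,j)\le25$, then $\|(\mu_i-\mu_j)_S\|\le\omega$.*

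*Proof.* Write $v=(\mu_i-\mu_j)_S$, $\gamma=\|Pv\|^2/2$ and $\tau=\tau(\operatorname{rank}P)$. Since $Y'$ is independent of $P$, (3) and a union bound give
$$
\frac{\gamma}{2\tau}-1\le W(i,j)\le\frac{3\gamma}{2\tau}+1
$$
for all pairs. The value of $\gamma$ depends only on the clusters of $i$ and $j$, so (a) follows. In the situation of (b) we obtain
$$
\|Pv\|^2\le104\,\tau(\operatorname{rank}P). \tag{6}
$$
If $r\ge m\wedge d$, then $P$ is the identity and $\|v\|^2\lesssim\sqrt{dL}+L$, which proves (b).

Now assume $r<m\wedge d$ and $z_i\ne z_j$. Then $\nu=|N|$ satisfies $L\le m\le\nu\le2rm$. Write $Y$ for $Y_{N,S}$, so that $Y=A+G$ with $\operatorname{rank}A=r'\le r$ and $G$ standard Gaussian. Let $a\in\mathbb R^N$ be the difference of the uniform probability vectors on the two clusters. Then $v=A^\top a$ and $\|a\|^2\le4/m$. Put $e=C\sqrt{\nu(d+L)}$, and note that
$$
e/m\lesssim\sqrt{Lrd/m}. \tag{7}
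$$
The matrices to which we apply (4) below do not depend on $i$ or $j$.

*Case $d\le\nu$.* Let $\Pi$ project onto the column space of $A$. Since $(I-\Pi)Y=(I-\Pi)G$, (4) gives
$$
Y^\top Y=(\Pi Y)^\top\Pi Y+(\nu-r')I+E,\qquad\|E\|\le e,\qquad\|\Pi G\|^2\le e.
$$
The first summand has rank at most $r$. By Weyl's inequality, the $(r+1)$th largest eigenvalue of $Y^\top Y$ is at most $\nu-r'+e$. Hence $\|\Pi Yy\|^2\le2e$ for every unit vector $y$ orthogonal to the range of $P$. As $A=\Pi Y-\Pi G$, we get $\|A(I-P)\|^2\lesssim e$, and so $\|(I-P)v\|^2\lesssim e/m$. Adding (6) and using (7) proves (b).

*Case $d>\nu$.* Let $\Pi$ project onto the row space of $A$, and let $Q$ project onto the top $r$ left singular vectors of $Y$. The same argument applied to $YY^\top$, together with (4), gives
$$
\|(I-Q)Y\Pi\|^2\le2e,\qquad\|G\Pi\|^2\le e,\qquad\|G\|^2\lesssim d .
$$
The vector $w=Y^\top Qa=PY^\top a$ lies in the range of $P$, and $\|w\|\le\|v\|+C\sqrt{d/m}$. Since $\Pi v=v$,
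$$
\langle w,v\rangle=\|v\|^2+a^\top G\Pi v-a^\top(I-Q)Y\Pi v\ \ge\ \|v\|^2-C\sqrt{e/m}\,\|v\| .
$$
Thus either $\|v\|^2\lesssim e/m$, and (7) finishes the proof, or $\langle w,v\rangle\ge\|v\|^2/2$. In the second case,
$$
\|Pv\|^2\ge\frac{\langle w,v\rangle^2}{\|w\|^2}\gtrsim\min\Big\{\|v\|^2,\frac{m\|v\|^4}{d}\Big\}.
$$
By (6), $\|v\|^2\lesssim\tau(r)+\sqrt{\tau(r)d/m}$. Using $\tau(r)\lesssim rL$ in the last term proves (b). ∎

Every step of Algorithm 1 uses fresh copies, so we may apply (3) and Theorem 1 conditionally on the earlier steps. Let $\mathcal E$ be the event that

- every cluster contains a seed;
- (3) holds for every screening statistic;
- the conclusions of Theorem 1 hold for every call that satisfies its hypothesis.

The seeds miss a given cluster with probability at most $n^{-2}$. There are at most $Tnp$ screening statistics and $T+n$ distinct calls. Hence $\mathbb P(\mathcal E)\ge1-C/n$.

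The inequalities in Theorem 1(a) are preserved under maxima. On $\mathcal E$, the following therefore holds initially and after each round:

> **(N)** The cluster of seed $i$ lies in $N_i(1)$. Any cluster meeting $N_i(1)$ lies in $N_i(7)$. Any cluster meeting $N_i(7)$ lies in $N_i(25)$.

In particular, $N_i(7)$ meets at most $r_i$ clusters, so Theorem 1 also covers the final step.

The next results assume that, for a large enough constant $C$,
$$
\Delta^2\ge CT\Big(L+\sqrt L\big(\sqrt{k\wedge s}+\Psi_0\big)\Big). \tag{8}
$$
This ensures $\omega\le\delta/4$ in any call $\mathrm{Compare}([n],S,k)$ with $|S|\le s$.

**Theorem 2.** *Assume (8), and put $\varepsilon=C_2\,s\sqrt{L/m}/\delta^2$ for a large absolute constant $C_2$. Fix a seed $i$. Let $u_t=|N_i(25)|/m$ after round $t$, so that $u_0=k$. On $\mathcal E$,*
$$
u_t\le2+\varepsilon\sqrt{u_{t-1}}.
$$
*Moreover, if $\varepsilon\sqrt{u_{t-1}}<1/2$, then $N_i(1)$ equals the cluster of $i$ from round $t$ onward.*

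*Proof.* Let $N$ be the set $N_i(25)$ before round $t$, and let $\bar\mu$ be the average of $\mu_j$ over $N$. The screening statistic of feature $l$ is chi-squared with $|N|-1$ degrees of freedom and noncentrality $\gamma_l=\sum_{j\in N}(\mu_{jl}-\bar\mu_l)^2$.

An irrelevant feature has noncentrality zero for every seed, so (3) gives $S_t\subseteq R$. If $l\notin S_t$, then (3) gives $\gamma_l\le4\tau(|N|)$. Since $|N|\ge m/2\ge L/2$, it follows that
$$
\sum_{j\in N}\|(\mu_j-\bar\mu)_{S_t^c}\|^2\le4s\,\tau(|N|)\lesssim s\sqrt{|N|L}.
$$
Call $j\in N$ *exceptional* if $\|(\mu_j-\bar\mu)_{S_t^c}\|>\delta/4$. By the display, there are at most $\varepsilon m\sqrt{u_{t-1}}$ exceptional points.

The updated set $N_i(25)$ is a subset of $N$. Let $j$ and $j'$ be non-exceptional points in it. On $S_t$, both means are within $\delta/4$ of $\mu_i$, by Theorem 1(b). Off $S_t$, both are within $\delta/4$ of $\bar\mu$. Thus $\|\mu_j-\mu_{j'}\|^2\le\delta^2/2$, which forces $z_j=z_{j'}$. The updated set therefore has at most $2m$ non-exceptional points. This proves the recursion.

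Suppose now that there are fewer than $m/2$ exceptional points. Within $N$, being exceptional depends only on the cluster. Hence no cluster contained in $N$ has an exceptional point. If $j$ is in the updated $N_i(1)$, then (N) shows that the clusters of $i$ and $j$ lie in $N$. The previous paragraph gives $z_j=z_i$. Later steps only shrink $N_i(1)$, and by Theorem 1(a) they never remove a point of the seed's cluster. ∎

Iterating the recursion shows what a fixed number of rounds achieves.

**Theorem 3.** *Let the parameters lie in $\mathcal P(\Delta)$, and assume (8). With probability at least $1-C/n$, the following hold.*

*(a) If also*
$$
\Delta^2\ge CT\sqrt L\;\frac{s}{\sqrt m}\;k^{1/(2^{T+1}-2)},
$$
*then the $T$ rounds of Algorithm 1 recover the partition exactly, without the final step.*

*(b) If $T=1$, the sets $N_i(1)$ after the single round yield, in polynomial time, a partition that misclassifies at most a fraction $Cs\sqrt{L/n}/\Delta^2$ of the points.*

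*Proof.* Work on $\mathcal E$, and put $\beta=4\varepsilon^2$. Theorem 2 gives
$$
u_t\le\max\{4,\sqrt{\beta u_{t-1}}\}, \tag{9}
$$
with exact recovery at round $t$ if $\beta u_{t-1}<1$. The hypothesis of (a) implies
$$
\beta\le\tfrac15\,k^{-1/(2^T-1)}. \tag{10}
$$
Since $\beta\le1$, induction on (9) gives $u_t\le\max\{4,\beta(k/\beta)^{2^{-t}}\}$. Consequently,
$$
\beta u_{T-1}\le\max\big\{4\beta,\ (\beta^{2^T-1}k)^{2^{1-T}}\big\}<1,
$$
which proves (a).

For (b), all seeds have $N=[n]$ in the first round. They therefore share the same exceptional points, which form $E\le2\varepsilon\sqrt k$ whole clusters. By the proof of Theorem 2, each $N_i(1)$ meets at most one non-exceptional cluster.

Scan the seeds in order. Whenever a seed $i$ is still unassigned, open a group consisting of the unassigned points of $N_i(1)$. Assign any leftover points arbitrarily at the end. By (N), at most one group is opened from each cluster. The groups opened from exceptional clusters thus touch at most $E$ non-exceptional clusters. The non-exceptional clusters that they do not touch lie wholly in distinct groups. So at most $2E\cdot2m\le8\varepsilon n/\sqrt k$ points are misclassified. ∎

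We now come to the main result. Even when screening stalls, it leaves neighborhoods with few clusters, and these can be resolved in the full feature space.

**Theorem 4.** *Let $T=\lceil\log_2\log_2k\rceil+1$, and suppose that*
$$
\Delta^2\ge CT\Big(L+\sqrt L\big(\Psi+\sqrt{k\wedge s}\big)\Big).
$$
*For all parameters in $\mathcal P(\Delta)$, Algorithm 1 returns exactly the $k$ clusters with probability at least $1-C/n$.*

*Proof.* Work on $\mathcal E$. By hypothesis, $\delta^2\ge C'(L+\sqrt L(\Psi+\sqrt{k\wedge s}))$, where $C'$ may be taken as large as we wish. The constants hidden in $\lesssim$ below do not depend on $C'$. Recall that $\beta=4C_2^2s^2L/(m\delta^4)$.

Our choice of $T$ gives $k^{1/(2^T-1)}\le2$. If $\beta\le1/10$, then (10) holds, and the proof of Theorem 3(a) applies. This covers the case in which the minimum in (2) equals $s$.

Suppose $\beta>1/10$. Induction on (9) gives $u_t\le40\beta k^{2^{-t}}$. Hence $u_T\le80\beta$, and $r=r_i\le k\wedge160\beta$. We bound the terms of $\omega^2$ for the final call, in which $d=p$.

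Since $\delta^4\ge L\Psi_0^2\ge Ls/m$, we have $\beta\lesssim s$. Thus $r\lesssim k\wedge s$, and $L+\sqrt{Lr}\lesssim\delta^2/C'$.

If the minimum in (2) equals $\sqrt{p(k\wedge m)}$, then $r\le k$ gives
$$
\sqrt{Lp(r\wedge m)/m}\le\sqrt L\,\Psi_1\le\delta^2/C'.
$$
If the minimum equals $s^{1/2}p^{1/4}$, then $r\le160\beta$ gives
$$
\sqrt{Lpr/m}\lesssim\frac{Ls\sqrt p}{m\delta^2}=\frac{L\Psi_1^2}{\delta^2}\le\frac{\delta^2}{C'^2}.
$$
In both cases $\omega<\delta$ once $C'$ is large.

Let $j$ remain in $N_i(1)$ after the final step. By (N), the clusters of $i$ and $j$ lie in the set $N_i(7)$ that was passed to the subroutine. Theorem 1(b) gives $\|\mu_i-\mu_j\|<\delta$, so $z_j=z_i$. Conversely, the whole cluster of $i$ remains, by Theorem 1(a). Every cluster contains a seed, so the output is the true partition. ∎

## 4 Limits of Performance

### 4.1 Low-Degree Polynomials

The hard instances place a difficult mixture on only some of the clusters. The prior on that subpopulation and the conditioning method for its cumulants follow Even et al. (2025). The new step is to optimize the size of the subpopulation. We include the cumulant calculation so that the proof is complete.

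**Theorem 5.** *Suppose $m,s\ge CL$, $D\ge2$, and $\zeta:=CD^{12}\Delta^4/\Psi^2\le1$. There is a prior that gives $\mathcal P(\Delta)$ probability at least $1-1/n$ and has the following property. The variable $x=\mathbf 1\{z_1=z_2\}$ has variance at least $1/(2k)$, and every polynomial $f$ of degree at most $D$ satisfies*
$$
\mathbb E(f(X)-x)^2\ge(1-\zeta)\operatorname{Var}(x).
$$

Thus, when $\Delta^2\ll\Psi/D^6$, degree-$D$ polynomials predict co-membership essentially no better than a constant does.

*Proof.* **The prior.** Put $s'=\lfloor s/2\rfloor$. Fix integers $1\le J\le k/2$ and $s'\le q\le p-1$, to be chosen at the end. Set
$$
\rho=s'/q,\qquad n'=2Jm,\qquad\lambda^2=2\Delta^2/s'.
$$
Independently draw

- labels $c_i$ uniform on $[J]$ and uniform signs $\sigma_i$, for $i\le n'$;
- indicators $b_l\sim\mathrm{Bernoulli}(\rho)$, for $l\le q$;
- standard Gaussians $\gamma_{cl}$, for $c\le J$ and $l\le q$.

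For $i\le n'$, the cluster of point $i$ is the pair $(c_i,\sigma_i)$. Its mean has entries $A_{il}=\lambda\sigma_ib_l\gamma_{c_il}$ for $l\le q$, and zero elsewhere. The remaining points form $k-2J$ fixed clusters of size $m$. Their centroids equal $\Delta,2\Delta,\dots$ in feature $p$ and vanish elsewhere.

Since $m,s\ge CL$, Chernoff bounds show that the following hold with probability at least $1-1/n$. All cluster sizes lie in $[m/2,2m]$. The number $h=\sum_lb_l$ lies in $[s'/2,3s'/2]$. Any two of the $2J$ random centroids are at squared distance at least $\lambda^2h\ge\Delta^2$. On this event the parameters lie in $\mathcal P(\Delta)$. Also, $x$ is Bernoulli with mean $1/(2J)$, so $\operatorname{Var}(x)\ge1/(4J)\ge1/(2k)$.

**The nonzero cumulants.** Means outside the $n'\times q$ block are deterministic and do not contribute to (5). Given the labels, signs and indicators, the block is centered Gaussian and $x$ is constant. By the law of total cumulance, $\kappa_\alpha=0$ unless $|\alpha|=2d$ is even. In that case $\kappa_\alpha$ is a sum over the pairings of $\alpha$ that match positions within columns. There are at most $D^d$ such pairings. Each contributes the joint cumulant of $x$ and the $d$ variables
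$$
\lambda^2b_l\,\sigma_i\sigma_j\,\mathbf 1\{c_i=c_j\},
$$
one for each pair $\{(i,l),(j,l)\}$.

Fix a pairing with nonzero contribution. Let $\alpha$ involve $v$ columns, and $a$ rows other than rows 1 and 2. Let $\Gamma$ be the multigraph on these $a+2$ rows with an edge $ij$ for each pair, loops allowed, and an edge $12$ for $x$. Let $g$ be its number of components. A joint cumulant vanishes if its arguments split into two independent nonempty families. We obtain three restrictions.

1. Rows 1 and 2 both occur in $\alpha$. Otherwise $x$ is independent of the other variables.
2. Every other row occurs an even number of times, because changing the sign of $\sigma_i$ preserves the prior. Hence $a\le d-1$.
3. Join each component of $\Gamma$ to the columns used by its pairs. This bipartite graph must be connected. It has $g+v$ vertices and at most $d$ edges, so $g-1\le d-v$. If $\rho=1$, the indicators are constant, and we must have $g=1$.

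Put $e=d-v$ if $\rho<1$, and $e=0$ if $\rho=1$. Put $y=\max(a-e,0)$. The *rank* of an edge set is the size of a largest forest in it. The rank of $\Gamma$ is $a+2-g\ge a+1-e$, and it is at least 1. It is therefore at least $1+y$.

Consider a subfamily of our $d+1$ variables that contains $d_0$ pairs, uses $v_0$ columns and has rank $r_0$. The expected absolute value of its product is at most $\lambda^{2d_0}\rho^{v_0}J^{-r_0}$. Both the rank and the number of columns are subadditive. The coefficients in the moment–cumulant formula have absolute sum at most $(d+1)^{d+1}\le D^{2d}$. Summing over pairings, we conclude that
$$
|\kappa_\alpha|\le D^{3d}\lambda^{2d}\rho^{v}J^{-1-y}.
$$

**Summation.** At most $n'^{\,a}q^vD^{4d}$ multisets have given values of $(d,a,v)$, since $(a+2)v\le D^2$. Define
$$
\zeta_0=\lambda^4\max\big\{\rho^2q,\ \rho^2qn'/J^2,\ n'\mathbf 1\{\rho<1\}\big\}.
$$
We have $a\le e+y\le d$. Also $(\rho^2q)^v\le(\rho^2q)^{d-e}$, with equality when $\rho<1$. Therefore
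$$
\lambda^{4d}(\rho^2q)^vn'^{\,a}J^{-2y}\le(\lambda^4n')^e\Big(\frac{\lambda^4\rho^2qn'}{J^2}\Big)^{y}(\lambda^4\rho^2q)^{d-e-y}\le\zeta_0^d .
$$
For each $d$ there are at most $d^2\le D^{2d}$ choices of $(a,v)$. If $D^{12}\zeta_0\le1/2$, it follows that
$$
\sum_{1\le|\alpha|\le D}\kappa_\alpha^2\le J^{-2}\sum_{d\ge1}(D^{12}\zeta_0)^d\le8D^{12}\zeta_0\operatorname{Var}(x).
$$
By (5), it remains to choose $J$ and $q$ so that $\zeta_0\lesssim\Delta^4/\Psi^2$.

**The size of the subpopulation.** If $\Psi_0\ge\Psi_1$, take $q=s'$ and $J=\lfloor k/2\rfloor$. Then $\rho=1$ and
$$
\zeta_0\lesssim\Delta^4\max\{1/s,\ m/(sk)\}=\Delta^4/\Psi_0^2.
$$
Otherwise take $q=p-1$ and $J=1\vee\min\{\lfloor k/2\rfloor,m,\lfloor s/\sqrt p\rfloor\}$. Then
$$
\zeta_0\lesssim\Delta^4\big/\min\{p,\ pJ/m,\ s^2/(Jm)\}.
$$
If $s<\sqrt p$, then $J=1$ and this minimum is $s^2/m\ge\Psi_1^2$. If $s\ge\sqrt p$, then $J\le m$ and $J^2\le s^2/p$, so the minimum is $pJ/m$. Since $J\ge\frac13\min\{k,m,s/\sqrt p\}$, this is at least $\Psi_1^2/3$. ∎

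### 4.2 The Necessity of Alternation

We next show that the dependence on $T$ in Theorem 3(a) is not an artifact of variance tests.

Give each column $X_l$ of the data its own independent randomness $\xi_l$. In round $t$, a *$T$-round screening procedure of level $\eta$* applies a test $\psi_{t,l}(X_l,\xi_l)\in\{0,1\}$ to each column not yet retained. It retains the column if the result is 1. Each test must return 1 with probability at most $\eta$ on a standard Gaussian column.

The tests may be chosen in any measurable way from shared randomness and the triples $(l,X_l,\xi_l)$ retained in earlier rounds. The final partition may be any function of the shared randomness and all retained triples. Computation is unrestricted.

The case $T=1$ covers marginal feature tests followed by an arbitrary clustering method. The $T$ rounds of Algorithm 1 form such a procedure, of level $2n(np)^{-9}$. When $p\ge(20sT)^2$, the level condition below admits every procedure that uses the Bonferroni level $1/p$.

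**Theorem 6.** *Suppose $m\ge CL$, $s\ge CTL$, $\eta\le(20sT)^{-2}$, and*
$$
\Delta^2\le\frac{s}{6T}\min\Big\{1,\ \frac{k^{1/(2^{T+1}-2)}}{\sqrt m}\Big\}.
$$
*For every $T$-round screening procedure of level $\eta$, there are parameters in $\mathcal P(\Delta)$ for which it recovers the partition with probability at most $1/4$.*

*Proof.* We build a hierarchy in which the features of each level become detectable only after the preceding level has been resolved.

Let $h=\lfloor(k/2)^{1/(2^T-1)}\rfloor$, so that $h\ge1$ and $4h\ge k^{1/(2^T-1)}$. Define
$$
k_0=k,\qquad k_t=2h^{2^{T-t}-1}\quad(1\le t\le T),\qquad k_{T+1}=0.
$$
This sequence is nonincreasing, $k_T=2$, and $k_t^2/k_{t-1}\le2/h$ for $1\le t\le T$. Let $H_t=\{k_{t+1}+1,\dots,k_t\}$. For $t\ge1$ this set of labels has even size, possibly zero.

Take disjoint blocks of features $F_0,\dots,F_T$. The block $F_0$ has one feature, and each other block has $b=\lfloor(s-1)/T\rfloor\ge s/(2T)$ features. Put $a^2=\Delta^2/b$. Centroids with labels in $H_t$ vanish outside $F_t$. For $j\in H_0$, the nonzero entry of $\theta_j$ is $j\Delta$.

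For $t\ge1$, the centroids in $H_t$ have entries $\pm a$ on $F_t$. We require that they come in opposite pairs and that any two differ in at least $b/4$ places. Such vectors exist by Hoeffding's inequality for random signs, since $b\ge C\log k$. The centroids are then $\Delta$-separated and use at most $s$ features. The assumption on $\Delta$ gives $a^4\le\min\{1,h/(2m)\}$, and hence
$$
ma^4k_t^2/k_{t-1}\le1\qquad(1\le t\le T). \tag{11}
$$

Draw the labels $z_i$ independently and uniformly from $[k]$. Consider a *restricted run* of the procedure, which in round $t$ refuses to retain any column of $F_t\cup\dots\cup F_T$.

For $1\le t\le T+1$, let $\mathcal F_t$ be the $\sigma$-field generated by

- the shared randomness;
- the variables $z_i\mathbf 1\{z_i>k_{t-1}\}$, for $i\le n$;
- the pairs $(X_l,\xi_l)$ with $l\notin F_{t-1}\cup\dots\cup F_T$.

The tests used in round $t$ of the restricted run are determined by $\mathcal F_t$. The columns generating $\mathcal F_t$ have mean zero on the set $U_t=\{i:z_i\le k_{t-1}\}$. Given $\mathcal F_t$, the labels on $U_t$ are therefore independent and uniform on $[k_{t-1}]$.

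Fix $t\le u\le T$ and a column $l\in F_u$. Given $\mathcal F_t$, its entries are independent. Outside $U_t$ they are standard Gaussian. On $U_t$, their density relative to the standard Gaussian is
$$
1+\pi\big(e^{-a^2/2}\cosh(ay)-1\big),\qquad\pi=|H_u|/k_{t-1}\le k_t/k_{t-1}.
$$
Under the standard Gaussian, this density has second moment $1+\pi^2(\cosh(a^2)-1)\le1+\pi^2a^4$. We apply Cauchy–Schwarz, and then use (11) and the fact that $|U_t|$ is binomial with mean $mk_{t-1}$:
$$
\mathbb P(\psi_{t,l}=1)^2\le\eta\,\mathbb E(1+\pi^2a^4)^{|U_t|}\le\eta\exp(mk_{t-1}\pi^2a^4)\le4\eta .
$$
There are at most $sT$ such pairs $(t,l)$. So, except with probability $2sT\sqrt\eta\le1/10$, no test is overruled and the true run coincides with the restricted run.

The output of the restricted run is determined by $\mathcal F_{T+1}$. Given this $\sigma$-field, the labels on $U_{T+1}$ are independent and uniform on $\{1,2\}$. The restricted output is thus correct with probability at most
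$$
\mathbb E\,2^{1-|U_{T+1}|}=2(1-1/k)^n\le2e^{-m}.
$$
The true run succeeds with probability at most $1/10+2e^{-m}$.

Finally, since $m\ge CL$, all cluster sizes lie in $[m/2,2m]$ with probability at least $1/2$. Some such labeling therefore has success probability at most $1/5+4e^{-m}\le1/4$. ∎

When $k\le m\le s$, both $\Psi_0$ and $\sqrt{k\wedge s}$ are at most $s/\sqrt m$. Theorems 3(a) and 6 then identify the $T$-round threshold as
$$
\Delta^2\approx\frac{s}{\sqrt m}\,k^{1/(2^{T+1}-2)},
$$
up to powers of $T$ and $L$. If $n$ and $p$ are polynomial in $k$, coming within logarithmic factors of $s/\sqrt m$ requires $2^T\gtrsim\log k/\log\log k$. This means $(1-o(1))\log_2\log_2k$ rounds, and Algorithm 1 uses $\lceil\log_2\log_2k\rceil+1$.

## 5 Discussion

Chakraborty et al. (2020) argued from experiments that problems with many clusters call for feature learning and gradual refinement to proceed together. Their explanation concerned local minima. Our results give a separate, statistical reason. A feature that separates only a few clusters can be undetectable until those clusters have been roughly located. Alternation overcomes this in very few rounds, and with one final spectral step it reaches the low-degree limit for every arrangement of centroids in the high-dimensional regime.

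The results have several limits. Algorithm 1 uses hard selection and shrinking neighborhoods, and we prove nothing about the EWP iteration itself. Theorem 5 rules out low-degree polynomials, which is evidence rather than proof of hardness for all efficient algorithms. We also assume isotropic noise of known variance and comparable cluster sizes.

When $\Psi\ll\sqrt{k\wedge s}$, our bounds do not match. The extra term is the usual requirement of spectral and distance-based clustering, and it is present even when the relevant features are given. That regime involves further phenomena, studied by Carpentier and Verzelen (2026a, 2026b). Extending the threshold to it, and to unknown feature-specific variances, remains open.
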